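# A Direct Proof of the Mean-Square Error Bound for Differentially Private Energy Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prosumers who share energy can mask their bids with random noise, at the cost of a noisy clearing price. Gu, Weng, and Chen showed that the mean-square price error is at most a geometrically decaying term plus a noise floor, and that the price is asymptotically unbiased when costs and utilities are quadratic. Their setting has strongly convex costs and strongly concave utilities with Lipschitz derivatives, no capacity limits, perfectly aligned aggregation with independent zero-mean noise, and a market sensitivity above an explicit threshold. In this paper, we give a simpler proof in the same setting. Subtracting the optimality conditions at equilibrium from those at the current price gives one exact recursion for the error, and the two conclusions are its second and first moments. The proof needs neither the implicit function theorem nor second derivatives. It also identifies the contraction factor explicitly, including one degenerate case in which the factor is zero.

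## I. Introduction

Distributed energy resources allow households to act as *prosumers*, who generate electricity as well as consume it. In an energy sharing market, a platform posts a price, the prosumers answer with bids, and the platform computes the next price from their sum. Bids reveal private information, so it is natural to perturb them before transmission. One then needs to know how far the perturbed price can stray from equilibrium.

Gu, Weng, and Chen answer this question for over-the-air (OTA) aggregation of bids in [1, Theorem 1]. Their proof differentiates each prosumer's optimal decision with respect to the price. However, the theorem only compares two prices, the current one and the equilibrium one, and this comparison can be made by solving one linear equation. We first review earlier work.

### A. Related Work

*1) Energy Sharing Mechanism Design:* Energy sharing through generalized demand bidding is proposed in [2]. Reference [3] adds variable demand and capacity limits, characterizes the generalized Nash equilibrium (GNE), and proves convergence of a noiseless bidding process. The game, the local problem, and the elimination of a prosumer's own bid in Section II come from [3].

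*2) Bidding under Communication and Privacy Noise:* The closest work is [1], whose Appendix B contains the only earlier proof of the theorem that we know. That proof applies the implicit function theorem to the optimality conditions, differentiates the price map, bounds the derivative uniformly, and returns to differences through the mean value theorem. For quadratic prosumers, it then shows that the map is affine and derives a second recursion. We keep its optimality conditions and its standard second-moment step, and the function $\varphi$ below already appears in its derivative formula.

*3) Error Recursions in Optimization:* Writing a difference of gradients as a bounded multiplier times the difference of arguments is a classical device for analyzing gradient methods; see Polyak [4, Ch. 1]. We apply this device to the prosumers' optimality conditions. Asymptotic unbiasedness on quadratic problems is likewise familiar for constant-step stochastic gradient descent [5].

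### B. Contributions and Organization

The convergence theorem is due to [1]. Our contributions concern its proof.

1) *One Identity for Both Conclusions:* Linear elimination shows that each round multiplies the price error by a number from a fixed interval and adds noise. This replaces the implicit differentiation, the derivative of the price map, the mean value step, and the separate affine analysis.

2) *Explicit Rate without Second Derivatives:* The rate in [1] involves an unspecified parameter in an interval, and we show that an endpoint can be used. The standing assumption in [1] that costs and utilities are twice differentiable is not needed.

Section II describes the game, and Section III describes the noisy price update. Section IV states the theorem. Section V works out examples, and Section VI concludes. The proof is in Appendix A.

## II. Energy Sharing Game

There are $I\ge2$ prosumers. Prosumer $i$ produces $p_i\in\mathbb R$ at cost $f_i(p_i)$, consumes $d_i\in\mathbb R$ with utility $u_i(d_i)$, and buys $q_i=d_i-p_i$. The functions $f_i$ and $u_i$ are differentiable and satisfy the two assumptions of [1].

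**Assumption 1.** Every $f_i$ is $\mu_f$-strongly convex and every $u_i$ is $\mu_u$-strongly concave, where $\mu_f,\mu_u>0$.

**Assumption 2.** Every $f_i'$ is $L_f$-Lipschitz and every $u_i'$ is $L_u$-Lipschitz.

Equivalently, all chord slopes of $f_i'$ lie in $[\mu_f,L_f]$, and all chord slopes of $-u_i'$ lie in $[\mu_u,L_u]$.

Given the market sensitivity $a>0$, the bids $b_i$ determine the trades and the price through

$$
q_i=b_i-a\lambda,\qquad \lambda=\frac1{aI}\sum_{j=1}^I b_j. \tag{1}
$$

**Definition 1 (GNE).** A profile $(p^\star,d^\star,b^\star)$ satisfying (1) is a GNE if no prosumer $i$ can increase $u_i(d_i)-f_i(p_i)-\lambda q_i$ by changing $(p_i,d_i,b_i)$, subject to its own constraints (1), while the other bids stay fixed.

Write $c:=a(I-1)$. When a price $\lambda$ is posted, prosumer $i$ solves

$$
\max_{p_i,d_i}\ \ u_i(d_i)-f_i(p_i)-\lambda q_i-\frac{q_i^2}{2c} \tag{2}
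$$

and bids $b_i(\lambda):=q_i+a\lambda$. The objective is strongly concave, so it has a unique maximizer, characterized by

$$
f_i'(p_i)=u_i'(d_i)=\lambda+\frac{q_i}{c}. \tag{3}
$$

The same equations describe a GNE. Indeed, with $B_i:=\sum_{j\ne i}b_j$ fixed, (1) gives $\lambda=(q_i+B_i)/c$. The payoff of prosumer $i$ becomes $u_i(d_i)-f_i(p_i)-q_i(q_i+B_i)/c$, which is concave in the free variables $(p_i,d_i)$. Since $(2q_i+B_i)/c=\lambda+q_i/c$, its stationarity conditions are (3). Hence the equilibrium bids are $b_i(\lambda^\star)$, and the equilibrium price satisfies

$$
\lambda^\star=\frac1{aI}\sum_{i=1}^I b_i(\lambda^\star). \tag{4}
$$

Reference [1] takes the existence of a GNE from [3]. For completeness, Appendix B verifies existence and uniqueness in the present setting.

## III. Communication-Aware Implementation

In round $k$ of the scheme in [1], prosumer $i$ transmits $s_{i,1}b_i^k/L+s_{i,2}n_i^k$ over a fixed channel $\mathbf h_i$. Here $s_{i,1}$ and $s_{i,2}$ are transmit coefficients, $L$ is a scale factor, and $n_i^k\sim\mathcal{CN}(0,1)$ is privacy noise. The platform receives the superposition plus channel noise $\mathbf z^k\sim\mathcal{CN}(\mathbf 0,\sigma_z^2\mathbf I)$. All noise variables are independent.

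The platform applies a unit-norm combiner $\mathbf f_0$ and divides by $aI\sqrt\eta$, where $\eta>0$. Under perfect alignment, that is, $\mathbf f_0^{\mathsf H}\mathbf h_is_{i,1}=\sqrt\eta L$ for all $i$, the result is $\frac1{aI}\sum_i b_i^k+e^k_{\rm noise}$, with

$$
e^k_{\rm noise}=\frac{1}{aI\sqrt\eta}\Big(\sum_{i=1}^I\mathbf f_0^{\mathsf H}\mathbf h_is_{i,2}n_i^k+\mathbf f_0^{\mathsf H}\mathbf z^k\Big).
$$

Problem (2) requires a real price, so we take the broadcast price to be the real part of this estimate and put $e^k:=\operatorname{Re}e^k_{\rm noise}$. We use only the following properties:

$$
e^1,e^2,\ldots\text{ are real and independent},\qquad \mathbb E[e^k]=0,\qquad \mathbb E[|e^k|^2]\le\sigma^2<\infty. \tag{5}
$$

They hold with $\sigma^2=\mathbb E[|e^k_{\rm noise}|^2]$, which is the constant used in [1].

## IV. Equilibrium Seeking with Differential Privacy

### A. Algorithm

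Starting from a deterministic price $\lambda^0$, Algorithm 1 of [1] alternates the local problems (2) with the aggregation of Section III. Its prices follow

$$
\lambda^{k+1}=\frac1{aI}\sum_{i=1}^I b_i(\lambda^k)+e^{k+1}. \tag{6}
$$

This is the recursion analyzed in [1, Appendix B]. As in that analysis, alignment is perfect, bids are not clipped, and the number of rounds $K$ is fixed rather than chosen by a stopping test.

### B. Convergence Analysis

Define

$$
\gamma_{\min}:=\frac1{L_u}+\frac1{L_f},\qquad
\gamma_{\max}:=\frac1{\mu_u}+\frac1{\mu_f},\qquad
\varphi(\gamma):=1-\frac{(I-1)\gamma}{a(I-1)+\gamma}.
$$

**Theorem 1** (Gu, Weng, and Chen [1], with an explicit rate). Let Assumptions 1–2 hold, let the noise satisfy (5), and let

$$
a>\frac{I-3}{2(I-1)}\Big(\frac1{\mu_u}+\frac1{\mu_f}\Big). \tag{7}
$$

Then $\rho:=\max\{\varphi(\gamma_{\min})^2,\varphi(\gamma_{\max})^2\}$ is less than $1$, and for every $K\ge1$ the prices (6) satisfy

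$$
\mathbb E[|\lambda^K-\lambda^\star|^2]\le\rho^K|\lambda^0-\lambda^\star|^2+\frac{1-\rho^K}{1-\rho}\,\sigma^2. \tag{8}
$$

If, in addition, all $f_i$ and $u_i$ are quadratic, then $\lim_{K\to\infty}\mathbb E[\lambda^K]=\lambda^\star$.

The proof is in Appendix A. The factor has the form stated in [1], namely $\rho=\varphi(\gamma)^2$ with $\gamma\in[\gamma_{\min},\gamma_{\max}]$. Two remarks complete the comparison.

**Positivity of the factor:** Reference [1] writes $\rho\in(0,1)$. Since $\varphi$ is strictly decreasing, our $\rho$ is positive unless $\gamma_{\min}=\gamma_{\max}$ and $\varphi$ vanishes there. This exception does occur, for example when $I=3$ and $a=\mu_f=L_f=\mu_u=L_u=1$. The formula in [1] then also forces $\rho=0$, so its range should read $[0,1)$. In this case (8) holds with $\rho=0$, and hence with every $\rho\in(0,1)$.

**Rate for a given market:** The proof in [1] uses the factor $\sup_\lambda|T'(\lambda)|^2$, the squared Lipschitz constant of $T(\lambda):=\frac1{aI}\sum_i b_i(\lambda)$. This can be smaller than our $\rho$, but our proof gives (8) with that factor too. Whenever $\lambda^k\ne\lambda^\star$, the multiplier $\kappa_k$ in (A.2) is the chord slope of $T$ between $\lambda^k$ and $\lambda^\star$, and the last step works with any bound below $1$ on the squares of these slopes.

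## V. Case Study

Suppose that all prosumers are quadratic and that $\mathbb E[|e^k|^2]=\sigma^2$ for all $k$. The multiplier in (A.2) is then a constant $\kappa$, so the error is known exactly:

$$
\mathbb E[|\lambda^K-\lambda^\star|^2]=\kappa^{2K}|\lambda^0-\lambda^\star|^2+\sigma^2\sum_{j=0}^{K-1}\kappa^{2j}. \tag{9}
$$

### A. Three-Prosumer Market

The example in [1, Table I] has $I=3$ and $a=100$, so $\varphi(\gamma)=(200-\gamma)/(200+\gamma)$.

| Prosumer | $f_i''$ | $-u_i''$ | $\gamma_i=1/f_i''-1/u_i''$ | $\varphi(\gamma_i)$ |
|---|---|---|---|---|
| 1 | 0.036 | 0.012 | 1000/9 | 2/7 |
| 2 | 0.024 | 0.016 | 625/6 | 23/73 |
| 3 | 0.028 | 0.014 | 750/7 | 13/43 |

The last column averages to $\kappa\approx0.301$, so the limiting mean-square error is about $1.10\,\sigma^2$. With the tightest common curvature bounds, Theorem 1 gives $\rho=(79/209)^2\approx0.143$ and a limiting bound of about $1.17\,\sigma^2$.

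### B. Extremal Markets

If every prosumer has $(f_i'',-u_i'')=(L_f,L_u)$, then $\kappa=\varphi(\gamma_{\min})$. If every prosumer has $(f_i'',-u_i'')=(\mu_f,\mu_u)$, then $\kappa=\varphi(\gamma_{\max})$. Under (7), one of these two markets attains equality in (8), by (9). If (7) fails, the second market has $\kappa\le-1$, and its mean-square error is at least $|\lambda^0-\lambda^\star|^2+K\sigma^2$. Thus neither (7) nor (8) can be improved uniformly over the class defined by Assumptions 1–2 and (5).

## VI. Conclusion

Under Assumptions 1–2 and perfect alignment, each round of noisy bidding acts on the price error like a round in a quadratic market, with chord slopes in place of curvatures. Under the sensitivity condition (7), this gives both conclusions of the convergence theorem in [1]. Clipped bids, imperfect alignment, and random stopping times are outside that theorem's analysis and are not treated here.

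## Appendix A: Proof of Theorem 1

**Step 1: Subtract.** Let $\Delta$ denote the difference of a quantity at two posted prices. Subtracting the two copies of (3) gives

$$
m_f\,\Delta p_i=-m_u\,\Delta d_i=\Delta\lambda+\Delta q_i/c,
$$

where $m_f\in[\mu_f,L_f]$ and $m_u\in[\mu_u,L_u]$ are chord slopes of $f_i'$ and $-u_i'$. (If the ends of a chord coincide, any value in the interval serves.) Put $\gamma_i:=1/m_f+1/m_u\in[\gamma_{\min},\gamma_{\max}]$. Then $\Delta q_i=\Delta d_i-\Delta p_i=-\gamma_i(\Delta\lambda+\Delta q_i/c)$, and therefore

$$
\Delta q_i=-\frac{c\gamma_i}{c+\gamma_i}\,\Delta\lambda,\qquad
\Delta b_i=\Delta q_i+a\,\Delta\lambda=a\,\varphi(\gamma_i)\,\Delta\lambda. \tag{A.1}
$$

**Step 2: Average.** Let $\tau_k:=\lambda^k-\lambda^\star$. Subtract (4) from (6) and apply (A.1) to the prices $\lambda^k$ and $\lambda^\star$, writing $\gamma_{i,k}$ for $\gamma_i$:

$$
\tau_{k+1}=\kappa_k\tau_k+e^{k+1},\qquad \kappa_k:=\frac1I\sum_{i=1}^I\varphi(\gamma_{i,k}). \tag{A.2}
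$$

On $(0,\infty)$, the function $\varphi$ is decreasing and less than $1$. Condition (7) says that $(I-1)\gamma_{\max}<2(c+\gamma_{\max})$, that is, $\varphi(\gamma_{\max})>-1$. Hence

$$
-1<\varphi(\gamma_{\max})\le\kappa_k\le\varphi(\gamma_{\min})<1,
$$

and so $\kappa_k^2\le\rho<1$.

**Step 3: Take moments.** The term $\kappa_k\tau_k$ is a function of $\lambda^k$, so it is independent of the zero-mean variable $e^{k+1}$. Thus (A.2) gives

$$
\mathbb E[\tau_{k+1}^2]\le\rho\,\mathbb E[\tau_k^2]+\sigma^2,
$$

and (8) follows by induction. For quadratic prosumers, the chord slopes are constants, so $\kappa_k$ is a constant $\kappa\in(-1,1)$. Then (A.2) gives $\mathbb E[\tau_K]=\kappa^K\tau_0\to0$. $\square$

## Appendix B: Existence and Uniqueness of the Equilibrium

Let $Q(\lambda):=\sum_i q_i$, evaluated at the solutions of (2). By Section II, a profile is a GNE exactly when it satisfies (1) and (3). Equivalently, it consists of the prosumers' responses to a price $\lambda$ with $Q(\lambda)=0$.

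Identity (A.1) holds for any two prices and does not presuppose an equilibrium. It places all chord slopes of $Q$ in a compact subinterval of $(-\infty,0)$. Hence $Q$ is a continuous, strictly decreasing bijection of $\mathbb R$, and it has exactly one zero. $\square$
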